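# Zeros of the sum of two arbitrary m-accretive operators: existence and non-existence of convergent splitting methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ and $B$ be m-accretive operators, and assume only that $A+B$ has a zero. In a Hilbert space, their resolvents suffice to approximate a Kuhn–Tucker point, that is, a pair $(u,v)$ with $v\in Au$ and $-v\in Bu$. We prove the same, with strong convergence and an additional nonexpansive fixed point constraint, in every uniformly smooth Banach space with a weakly sequentially continuous duality mapping $j_q$. The method solves a nonconvex nearest point problem at each step.

The hypothesis on the duality mapping cannot be omitted. We construct a separable, uniformly convex, 2-uniformly smooth space in which no deterministic resolvent method finds a zero for all such pairs, even weakly and even for affine operators. In $L_p(\mu)$, with $1<p<\infty$ and $\mu$ $\sigma$-finite, a deterministic resolvent method for Kuhn–Tucker points exists if and only if $p=2$ or $\mu$ is purely atomic.

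*Keywords:* Accretive operators, splitting methods, Kuhn–Tucker points, duality mapping, impossibility theorems.

*2020 MSC:* 47H06, 47H09, 47J25, 46B20.

## 1. Introduction

A splitting method solves the inclusion $0\in Ax+Bx$ by working with $A$ and $B$ separately. In 1979, Lions and Mercier [11] studied the Douglas–Rachford iteration
$$z_{n+1}=z_n-J_r^Az_n+J_r^B(2J_r^Az_n-z_n),\qquad J_r^A=(I+rA)^{-1},\tag{1.1}$$
for maximal monotone operators in a Hilbert space. It converges weakly as soon as $A+B$ has a zero. Neither operator has to be continuous, and the sum need not be maximal.

In 2011, Svaiter [19] showed that (1.1) produces pairs converging weakly to a point of the *Kuhn–Tucker set*
$$\mathcal K(A,B)=\{(u,v):v\in Au,\ -v\in Bu\}.$$
Eckstein and Svaiter [7] reach this set by projecting onto half-spaces, and Alotaibi, Combettes and Shahzad [1] obtained strong convergence; see the survey [5]. Combettes and Nguyen [6] extended this approach to monotone operators from a reflexive space into its dual.

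For accretive operators, which map a Banach space into itself, less is known. In 2012, López et al. [12] analyzed forward-backward methods for an inverse strongly accretive $B$; see [4] for an inertial version. In 2017, Sitthithakerngkiet et al. [18] added a nonexpansive mapping $S$ and proved that
$$\begin{cases}y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)SJ^A_{r_n}(y_n-r_nBy_n+e_n)\end{cases}$$
converges strongly, for a contraction $f$ and suitable parameters, to a point of
$$\Omega=\operatorname{Fix}(S)\cap(A+B)^{-1}(0).$$
Their $B$ is again inverse strongly accretive. Their space is uniformly convex and 2-uniformly smooth, and has a weakly sequentially continuous duality mapping. They also state the result in $L_p$, $p\ge2$, although the last hypothesis fails in $L_p[0,1]$ for $p\ne2$ [15]. That hypothesis looks technical, since the strong convergence theorem of [12] does not use it.

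The purpose of this paper is to study the problem of [18] in the generality of Lions and Mercier: $A$ and $B$ are arbitrary m-accretive operators, and only the existence of a solution is assumed. Weak continuity of the duality mapping then plays an essential role.

- In a uniformly smooth space with a weakly sequentially continuous $j_q$, a strongly convergent method exists (Theorem 3.2). This includes the spaces of [18, Theorem 3.2] and $\ell_p$, $1<p<\infty$.
- In some separable, uniformly convex, 2-uniformly smooth space, every deterministic resolvent method fails to find a zero for some solvable problem (Theorem 3.4).
- In $\sigma$-finite $L_p(\mu)$, $1<p<\infty$, a deterministic resolvent method for Kuhn–Tucker points exists exactly when $j_p$ is weakly sequentially continuous (Theorem 4.3).

Impossibility results such as that of Ryu [17] concern schemes of a prescribed algebraic form. Ours allow arbitrary nonlinear operations, adaptive parameters and unlimited memory. The obstruction comes from the splitting, because in all these spaces a zero of a single m-accretive operator can be approximated from its resolvent (Lemma 2.5).

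## 2. Preliminaries

All Banach spaces are real and smooth. For $q>1$, the *duality mapping* $j_q:E\to E^*$ is the derivative of $\|\cdot\|^q/q$. Thus $\langle x,j_qx\rangle=\|x\|^q$ and $\|j_qx\|=\|x\|^{q-1}$. In $L_p$, and for real numbers, $j_px=|x|^{p-1}\operatorname{sgn}x$. If $E$ is uniformly smooth, then $E$ is reflexive, $E^*$ is uniformly convex and $j_q$ is norm continuous.

An operator $A\subset E\times E$ is *accretive* if $\langle a-a',j_q(x-x')\rangle\ge0$ whenever $a\in Ax$ and $a'\in Ax'$. This does not depend on $q$. It is *m-accretive* if, moreover, $I+rA$ is onto for all $r>0$. The resolvents $J^A_r:E\to E$ are then nonexpansive. We call $A$ *affine* if it is single-valued and its graph is an affine subspace. A pair of m-accretive operators is *consistent* if $\mathcal K(A,B)\neq\emptyset$. If $(u,v)\in\mathcal K(A,B)$, we call $v$ a *multiplier*.

**Definition 2.1.** A *resolvent method* on $E$ chooses at each step a query $(r,d)\in(0,\infty)\times E$, receives $J_r^Ad$ and $J_r^Bd$, and produces an output. The queries and outputs are arbitrary deterministic functions of the answers received so far.

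The method *finds zeros* if, for every consistent pair, its outputs in $E$ are bounded and have a weak cluster point in $(A+B)^{-1}(0)$. It *finds Kuhn–Tucker points* if the same holds with $E\times E$ and $\mathcal K(A,B)$.

These requirements are weaker than weak convergence. A scheme with several queries per iteration fits the definition by repeating outputs. We use the following known results.

**Lemma 2.2** ([13]). *Let $x_1,\dots,x_N$ be integrable on a nonatomic finite measure space, and let $\pi_1,\dots,\pi_4\ge0$ have sum $1$. There is a measurable partition $P_1,\dots,P_4$ with $\int_{P_i}x_l=\pi_i\int x_l$ for all $i,l$.*

**Lemma 2.3** ([8]). *Suppose that Banach spaces $X_k$ satisfy*
$$c_1\|y\|^2\le\|x+y\|^2+\|x-y\|^2-2\|x\|^2\le c_2\|y\|^2$$
*with $c_1,c_2>0$ independent of $k$. Then their $\ell_4$-sum is uniformly convex and 2-uniformly smooth.*

Indeed, their $\ell_2$-sum $X$ satisfies the same inequalities, and [8] applies to $\ell_4(X)$.

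**Lemma 2.4** ([9]; see also [2, Chapter II]). *Let $E^*$ be uniformly convex and let $A,B$ be m-accretive. If $D(B)=E$ and $B$ has bounded range, then $A+B$ is m-accretive.*

**Lemma 2.5** ([16]). *If $E$ is uniformly smooth and $A$ is m-accretive with a zero, then $J_t^Ax$ converges strongly to a zero of $A$ as $t\to\infty$, for every $x\in E$.*

**Lemma 2.6** ([21]). *In $L_p$, $1<p<\infty$, with $q=\min\{p,2\}$, there is a constant $c$ such that $\|x+y\|^q\le\|x\|^q+q\langle y,j_qx\rangle+c\|y\|^q$.*

**Lemma 2.7** ([22]). *If $a_n\ge0$, $\gamma_n\in(0,1]$, $\sum\gamma_n=\infty$ and $a_{n+1}\le(1-\gamma_n)a_n+o(\gamma_n)$, then $a_n\to0$.*

## 3. Main results

We begin with two consequences of weak continuity. The first is well known; see [10].

**Lemma 3.1.** *Let $E$ be uniformly smooth and let $j=j_q$ be weakly sequentially continuous. If $x\in E$ and $h_n\rightharpoonup0$, then*

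(i) $\|x+h_n\|^q-\|h_n\|^q\to\|x\|^q$;

(ii) $\|j(x+h_n)-jx-jh_n\|\to0$.

*Proof.* The expression in (i) equals $q\int_0^1\langle x,j(tx+h_n)\rangle\,dt$, so (i) follows by dominated convergence.

For (ii) we may pass to subsequences and assume that $\|x\|^q+\|h_n\|^q\to s^q$ with $s>0$. Put $\xi_n=jx+jh_n$, and take unit vectors $y_n$ with $\langle y_n,\xi_n\rangle=\|\xi_n\|$. We may assume that $y_n=y+k_n$ with $k_n\rightharpoonup0$. Then $\|y\|^q+\|k_n\|^q\to1$ by (i). Since $jh_n\rightharpoonup0$, Hölder's inequality gives
$$\|\xi_n\|=\langle y,jx\rangle+\langle k_n,jh_n\rangle+o(1)\le s^{q-1}+o(1).$$
Also $\|x+h_n\|\to s$ and $\langle x+h_n,\xi_n+j(x+h_n)\rangle\to2s^q$. Hence $\|\xi_n+j(x+h_n)\|\to2s^{q-1}$, and uniform convexity of $E^*$ yields (ii). $\square$

Let $E$ be as in Lemma 3.1, and give $E\times E$ the norm $(\|u\|^q+\|v\|^q)^{1/q}$. Let $C\subset E$ be nonempty, closed and convex, and let $S:C\to E$. Our method keeps a set $D_n$ and a finite list $(c_0,\dots,c_m)$ whose last entry is the current iterate $z_n=(u_n,v_n)$.

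Fix $r>0$. Start with $D_0=C\times E$, any $z_0\in D_0$, and the list $(c_0)=(z_0)$. At step $n$, compute
$$\begin{cases}x_n=J_r^A(u_n+rv_n),&a_n=v_n+(u_n-x_n)/r,\\ y_n=J_r^B(u_n-rv_n),&b_n=-v_n+(u_n-y_n)/r.\end{cases}\tag{3.1}$$
Let $D_{n+1}$ consist of those $(u,v)\in D_n$ for which
$$\langle a_n-v,j(x_n-u)\rangle+\langle b_n+v,j(y_n-u)\rangle\ge0,\qquad\|Su_n-u\|\le\|u_n-u\|.\tag{3.2}$$
Stop if $D_{n+1}=\emptyset$. Otherwise let $k=k_n$ be the largest number in $\{0,\dots,m\}$ such that
$$\operatorname{dist}(c_i,D_{n+1})\le2^{-i}\quad\text{for all }1\le i\le k.\tag{3.3}$$
Choose a point $z_{n+1}\in D_{n+1}$ nearest to $c_k$, and replace the list by $(c_0,\dots,c_k,z_{n+1})$.

In a Hilbert space, the first inequality in (3.2) defines the half-space of [7], and accumulating such cuts is the shrinking projection idea of [20]. Here the cuts need not be convex, so nearest points need not be unique. The backtracking rule (3.3), modeled on finite injury arguments in computability theory, deals with this.

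**Theorem 3.2.** *Let $E$ be uniformly smooth, with $j_q$ weakly sequentially continuous for some $q>1$. Let $A,B$ be m-accretive, and let $S:C\to E$ be nonexpansive on a nonempty closed convex set $C$.*

(a) *If $\Omega\ne\emptyset$, then the method (3.1)–(3.3) never stops, and $z_n$ converges strongly to a point $(u,v)\in\mathcal K(A,B)$ with $u\in\Omega$.*

(b) *If $\Omega=\emptyset$, then the method stops or $\|z_n\|\to\infty$.*

*Proof.*

**Step 1.** We show that each $D_n$ is weakly sequentially closed, so that the nearest points exist.

The left side of the first inequality in (3.2) is
$$\langle a_n,j(x_n-u)\rangle+\langle b_n,j(y_n-u)\rangle-\langle v,j(x_n-u)-j(y_n-u)\rangle.$$
By Lemma 3.1(ii), the map $u\mapsto j(x_n-u)-j(y_n-u)$ takes weakly convergent sequences to norm convergent ones. The displayed expression is therefore weakly sequentially continuous in $(u,v)$. So is $\|Su_n-u\|^q-\|u_n-u\|^q$, by Lemma 3.1(i).

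Since $a_n\in Ax_n$ and $b_n\in By_n$, every $(u,v)\in\mathcal K(A,B)$ with $Su=u$ satisfies (3.2). In Steps 2 and 3 we assume that the method does not stop and that $D=\bigcap_nD_n\ne\emptyset$. This holds if $\Omega\ne\emptyset$.

**Step 2.** We show that $k_n\to\infty$.

Suppose that $i\ge1$ and $k_n\ge i-1$ for all large $n$. Then $c=c_{i-1}$ is eventually constant and position $i$ is eventually occupied. Whenever $k_n=i-1$ after that, the entry $c_i$ fails (3.3) and is replaced by a point of $D_{n+1}$ nearest to $c$.

If this happens infinitely often, we obtain points $w_l\in D_{n_l}$ nearest to $c$, with $n_l\to\infty$ and $\operatorname{dist}(w_l,D)>2^{-i}$. They are bounded because $D\neq\emptyset$. A subsequence converges weakly to some $w$, and $w\in D$ by Step 1. Along it, Lemma 3.1(i) gives
$$\|w-c\|^q\ge\|w_l-c\|^q=\|w-c\|^q+\|w_l-w\|^q+o(1).$$
Thus $w_l\to w$, a contradiction. Hence $k_n\ge i$ for all large $n$, and the claim follows by induction.

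**Step 3.** We show that $z_n$ converges to a solution.

By (3.3), consecutive entries of the list satisfy $\|c_{l+1}-c_l\|\le2^{-l}$ for $l\ge1$. By Step 2, each $c_i$ is eventually constant, and then $\|z_n-c_i\|\le2^{1-i}$. So $z_n$ is a Cauchy sequence, and its limit $(u,v)$ lies in $D$.

Now $x_n\to x=J_r^A(u+rv)$ and $y_n\to y=J_r^B(u-rv)$. Letting $n\to\infty$ in (3.2), we get
$$-\tfrac1r\|x-u\|^q-\tfrac1r\|y-u\|^q\ge0,\qquad\|Su-u\|\le0.$$
Therefore $x=y=u=Su$, which means that $v\in Au$, $-v\in Bu$ and $u\in\Omega$. This proves (a).

**Step 4.** Suppose that $\Omega=\emptyset$ and the method does not stop. Then $D=\emptyset$ by Step 3. A bounded subsequence of $z_n$ would have a weak cluster point in $D$, so $\|z_n\|\to\infty$. $\square$

Our negative results use a resisting oracle in the sense of Nemirovski and Yudin [14], run for infinitely many steps.

**Lemma 3.3.** *Let $E$ be the $\ell_p$-sum of spaces $E_0,E_1,\dots$, where $1<p<\infty$. For $k\ge1$, let $(A_k^0,B_k^0)$ be a consistent affine pair in $E_k$ with the following property.*

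(H) *For every finite set of queries in $(0,\infty)\times E_k$, some affine m-accretive pair gives the same answers as $(A_k^0,B_k^0)$ and has a Kuhn–Tucker point $(u,v)$ with $\|u\|,\|v\|\le2^{-k}$.*

*If, for each $k$, all zeros of $A_k^0+B_k^0$ have norm at least $k$, then no resolvent method on $E$ finds zeros. If, for each $k$, all multipliers of $(A_k^0,B_k^0)$ have norm at least $k$, then none finds Kuhn–Tucker points. In both cases each method fails on a consistent affine pair.*

*Proof.* Fix a method. Let $o_n\in E$ be its $n$-th output in the first case, and the second component of that output in the second case. On $E_0$ we use the zero operators.

At each time, finitely many blocks $k\ge1$ are *fixed*, meaning that a pair has been assigned to them. The others are free, and one free block is *marked*. Initially all are free and block $1$ is marked.

We answer the $n$-th query $(r,d)$ blockwise, using the assigned pair on fixed blocks and $(A_k^0,B_k^0)$ on free ones. By (H) and nonexpansiveness, the answers in block $k$ have norm at most $\|d_k\|+(2+r)2^{-k}$, so they define elements of $E$.

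If the component of $o_n$ in the marked block $k$ has norm greater than $k/2$, we fix that block and mark a free block of larger index. In either case, we then fix all free unmarked blocks of index at most $n$. A block is always fixed by applying (H) to all queries made so far.

In the end every block is fixed, except possibly one that stays marked forever. Give that block its original pair, and let $A,B$ be the direct sums of the block operators. They are affine. They are m-accretive, because $j_p$ and the resolvents act blockwise. They are consistent, because the blocks have Kuhn–Tucker points with summable norms. Every answer given is correct for $(A,B)$.

If the mark moves infinitely often, then $o_n$ is unbounded. If it stays at $k$, then every weak cluster point of $o_n$ has $k$-th component of norm at most $k/2$. The $k$-th component of every zero, respectively every multiplier, has norm at least $k$. So the method fails. $\square$

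**Theorem 3.4.** *There is a separable, uniformly convex, 2-uniformly smooth Banach space on which no resolvent method finds zeros. Each method fails on some consistent pair of affine m-accretive operators.*

*Proof.* We denote Hilbert norms by $|\cdot|$. The number $\tau\in(0,1/2]$ will be a small absolute constant. Constants in $O(\cdot)$ are absolute and independent of $\tau$.

**Step 1.** We construct a perturbation of the Hilbert norm.

Let $H=\mathbb R\times\ell_2$ and $\iota=(1,0)\in H$. For $X=(y,z,w)\in\mathbb R\times\ell_2\times H$, put
$$\rho^2=|z|^2+|w|^2,\qquad\theta=\rho^{-2}\sum_iz_i^3,\qquad\Lambda=(y-\tau\theta,z)\in H,\qquad R^2=|\Lambda|^2+|w|^2,$$
with $\theta=0$ if $\rho=0$. For $X\ne0$, define a self-adjoint operator $P(X)$ on $H$ and a number $\Psi(X)$ by
$$P(X)=\theta\left(\frac{\iota\otimes\Lambda+\Lambda\otimes\iota}{R^2}-\frac{\langle\iota,\Lambda\rangle\,\Lambda\otimes\Lambda}{R^4}\right),\qquad\Psi(X)=\langle P(X)w,w\rangle,$$
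and set $\Psi(0)=0$. Then $\Psi(sX)=s^2\Psi(X)$ for all real $s$, and
$$P(X)\Lambda(X)=\theta(X)\,\iota\qquad\text{if }w=0.\tag{3.4}$$

Since $|\theta|\le|z|$, the numbers $R$ and $|X|$ are comparable. Where $\rho>0$ we have $D\theta=O(1)$ and $D^2\theta=O(1/\rho)$, so the chain rule gives
$$P=O(1),\qquad DP=O(1/|X|),\qquad D^2P=O\big(1/(\rho|X|)\big).$$
As $|w|\le\rho\le|X|$, it follows that
$$\Psi=O(|w|^2),\qquad\nabla\Psi=O(|w|),\qquad D^2\Psi=O(1).\tag{3.5}$$
On the line $\rho=0$ the gradient exists and vanishes. Hence $\nabla\Psi$ is Lipschitz on the whole space, with an absolute constant.

We claim that, if $X_0=(y,z_0,0)$ and $z-z_0\perp z_0$, then
$$\tfrac12\langle\nabla_w\Psi(X),\Lambda(X_0)\rangle=\theta(X_0)\langle\iota,w\rangle+O(|z-z_0|^2+|w|^2).\tag{3.6}$$
This is trivial if $w=0$ or $X_0=0$. Otherwise $\Lambda(X_0)=O(|X_0|)$ and $|X_0|\le|X|$, so the left side is $\langle P(X)w,\Lambda(X_0)\rangle+O(|w|^2)$. All points between $X_0$ and $X$ have norm at least $|X_0|$. Thus $P(X)-P(X_0)=O(|X-X_0|/|X_0|)$, and (3.4) at $X_0$ gives (3.6).

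**Step 2.** We define the space.

Let $\xi_i=2^{-i/2}$ for $i\ge1$, so that $\sum\xi_i^2=1$ and $\sum\xi_i<3$. For $0<\delta\le1/2$, define on $\mathbb R\times\ell_2\times\ell_2\times\ell_2$
$$G_\delta(t,z,m,v)=t^2+|z|^2+|m|^2+|v|^2+\tau\Psi\big(\delta t,z,(\langle\xi,m\rangle,v)\big).$$
For small $\tau$, the last term has a 1-Lipschitz gradient and modulus at most $(|m|^2+|v|^2)/2$. So $G_\delta$ is even, positive, 2-homogeneous and strongly convex, with Lipschitz gradient. Hence $G_\delta^{1/2}$ is an equivalent norm that satisfies the hypothesis of Lemma 2.3 uniformly in $\delta$.

For $x=(t,z,g,v)\in\mathbb R\times\ell_2\times\ell_4\times\ell_2$, put
$$G(x)=G_\delta\big(t,z,(\xi_ig_i)_i,v\big),\qquad\|x\|^4=G(x)^2+\sum_ig_i^4.$$
Let $E_k$ be this space with $\delta=\delta_k=\tau2^{-k-2}/k$, and let $E$ be the $\ell_4$-sum of the $E_k$, $k\ge1$. It is separable, and it is a closed subspace of an $\ell_4$-sum covered by Lemma 2.3. So it is uniformly convex and 2-uniformly smooth. If $a\in E_k$ has third component $(a_i)$, then
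$$\langle a,j_4x\rangle=\tfrac12G(x)\,DG(x)a+\sum_ia_ig_i^3.\tag{3.7}$$

**Step 3.** We construct linear m-accretive operators in $E_k$.

Let $h\in\ell_2$ be a unit vector or $0$, and put $\theta_h=\sum h_i^3$. For $x=(t,z,g,v)$, write
$$s=\langle z,h\rangle,\qquad z'=z-sh,\qquad\nu=\sum_i\xi_i^2g_i,\qquad\lambda=\delta t-\tau\theta_hs.$$
Define
$$M_\pm^hx=\Big(\mp\delta\nu,\ \ z'\mp\langle v,h\rangle h,\ \ (g_i/\xi_i\pm\lambda)_i,\ \ v\pm sh\Big)$$
on the subspace where the third component belongs to $\ell_4$. Put $a=M_\pm^hx$ and
$$Q=|z'|^2+\sum_i\xi_ig_i^2+|v|^2.$$
The quadratic part of $G$ contributes to $\frac12DG(x)a$ the amount
$$Q\pm(\lambda-\delta t)\nu=Q\mp\tau\theta_hs\nu.$$

For the remaining part, let $w=(\nu,v)$, $X=(\delta t,z,w)$ and $X_0=(\delta t,sh,0)$. Then $|w|^2\le Q$, $\theta(X_0)=\theta_hs$ and $\Lambda(X_0)=(\lambda,sh)$. The linear map $x\mapsto X$ sends $a$ to
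$$\pm\big(0,0,\Lambda(X_0)\big)+\Big(\mp\delta^2\nu,\ z'\mp\langle v,h\rangle h,\ \big(\textstyle\sum_i\xi_ig_i,\,v\big)\Big),$$
and the second summand is $O(\sqrt Q)$. By (3.5) and (3.6), the term $\tau\Psi$ contributes $\pm\tau\theta_hs\nu+O(\tau Q)$. The two terms $\tau\theta_hs\nu$ cancel, so $\frac12DG(x)a\ge Q/2$ for small $\tau$.

Next, $(g_i/\xi_i\pm\lambda)g_i^3\ge-\lambda^2\xi_ig_i^2/4$ and $\lambda^2\le t^2+s^2\le G(x)$. Thus (3.7) yields
$$\langle M_\pm^hx,j_4x\rangle\ge G(x)Q/4\ge0,$$
and $M_\pm^h$ is accretive.

Consider the equation $x+rM^h_\pm x=d$. It determines the parts of $z$ and $v$ orthogonal to $h$. Its third component reads $g_i=(d_i\mp r\lambda)/(1+r/\xi_i)$, where $(d_i)$ is the third component of $d$. This lies in $\ell_4$ for every $\lambda$. What remains is a square linear system for $t$, $s$ and $\langle v,h\rangle$, or for $t$ alone if $h=0$. By accretivity the homogeneous system has only the trivial solution. So the equation is solvable, and $M^h_\pm$ is m-accretive.

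**Step 4.** We apply Lemma 3.3, with $E_0=\{0\}$.

Let $\bar x=(k,0,0,0)$, and put
$$A_k^hx=M_+^h(x+\bar x),\qquad B_k^hx=M_-^h(x+\bar x).$$
A zero of $M_+^h+M_-^h$ has $z'=0$, $g=0$ and $v=0$. It also has $\lambda=0$, since nonzero constant sequences are not in $\ell_4$. Hence the only zero of $A_k^0+B_k^0$ is $-\bar x$, which has norm $k$.

Given finitely many queries, choose a unit vector $h$ orthogonal to all their second and fourth components, with $\theta_h\ge1/2$. This is possible because the distance from the $i$-th unit vector to a given closed subspace of finite codimension tends to $0$. The answers of $(A_k^0,B_k^0)$ to these queries satisfy $\langle z,h\rangle=\langle v,h\rangle=0$. At such points $M_\pm^h=M_\pm^0$, so $(A_k^h,B_k^h)$ gives the same answers.

Finally, let $s=\delta_kk/(\tau\theta_h)\le2^{-k-1}$. Then
$$\big((0,sh,0,0),\,(0,0,0,sh)\big)\in\mathcal K(A_k^h,B_k^h),$$
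and both components have norm at most $2s\le2^{-k}$. So (H) holds. $\square$

## 4. Some applications

In this section $1<p<\infty$ and $j=j_p$.

### 4.1. Kuhn–Tucker points in $L_p$ spaces

The operators needed in $L_p$ come from the following inequality.

**Lemma 4.1.** *There is $c_p\in(0,1)$ with the following property. If $\nu$ is a probability measure, $|\varphi|\le c_p$ and $\int\varphi\,d\nu=0$, then*
$$\int(1+(p-1)\varphi)h\,d\nu\int(1-\varphi)j(h)\,d\nu\le\int|h|^p\,d\nu,\qquad h\in L_p(\nu).$$

*Proof.* Put $m=\int h$, $g=h-m$ and $\Delta=j(m+g)-j(m)$. The right side minus the left side equals
$$\int g\Delta+\int\varphi\,\big(m\Delta-(p-1)j(m)g\big)-(p-1)\int\varphi g\int(1-\varphi)\Delta.\tag{4.1}$$
Let $c$ denote constants that depend only on $p$.

First, $|m\Delta-(p-1)j(m)g|\le c\,g\Delta$ pointwise. This is trivial for $m=0$, and otherwise homogeneity reduces it to $m=1$. Then $g\Delta>0$ for $g\ne0$, and the quotient of the two sides is bounded as $g\to0$ and as $|g|\to\infty$.

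Second, $|\Delta|$ is comparable to $|g|(|m|+|g|)^{p-2}$, which increases with $|g|$. Chebyshev's integral inequality gives $\int|g|\int|\Delta|\le c\int g\Delta$.

Hence (4.1) is at least $(1-c\,c_p)\int g\Delta$, which is nonnegative for small $c_p$. $\square$

**Lemma 4.2.** *Let $K\ge1$, $e\ne0$, $f$ and $W$ be measurable functions on a finite measure space such that*
$$N=\int K|e|^p\,d\mu<\infty,\quad|f|\le c_pK|e|,\quad\int f\,j(e)\,d\mu=0,\quad V=W+f\in L_p(\mu).$$
*For $x\in L_p(K\mu)$ put*
$$t_\pm(x)=\frac1N\int\big(Kj(e)\pm(p-1)|e|^{p-2}f\big)x\,d\mu,\qquad A_\pm x=Kx\pm W-t_\pm(x)(Ke\mp f),$$
*and restrict $A_\pm$ to those $x$ for which $A_\pm x\in L_p(\mu)$. Then:*

(i) *$A_\pm$ are affine m-accretive operators in $L_p(\mu)$, and $(e,V)\in\mathcal K(A_+,A_-)$.*

(ii) *For $r>0$ and $d\in L_p(\mu)$, the function $x^0_\pm=(d\mp rW)/(1+rK)$ belongs to $L_p(K\mu)$. If $t_\pm(x^0_\pm)=0$, then $J_r^{A_\pm}d=x^0_\pm$.*

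(iii) *If $f\notin L_p(\mu)$, then $e$ is the only zero of $A_++A_-$.*

*Proof.* Let $\nu=K|e|^p\mu/N$, $\varphi=f/(Ke)$ and $h=x/e$. Then $\int\varphi\,d\nu=0$ and $t_\pm(x)=\int(1\pm(p-1)\varphi)h\,d\nu$. Lemma 4.1, applied to $\pm\varphi$, gives
$$\int\big(Kx-t_\pm(x)(Ke\mp f)\big)j(x)\,d\mu=N\Big(\int|h|^pd\nu-t_\pm(x)\int(1\mp\varphi)j(h)\,d\nu\Big)\ge0.\tag{4.2}$$
So $A_\pm$ is accretive. Also $t_\pm(e)=1$, whence $A_\pm e=\pm V$.

The function $K/(1+rK)^p$ is bounded, $W=V-f$, and $r|f|/(1+rK)\le|e|$. Therefore $x_\pm^0$ and $g=r(Ke\mp f)/(1+rK)$ belong to $L_p(K\mu)$. The equation $x+rA_\pm x=d$ says that $x=x_\pm^0+t_\pm(x)g$, which is solvable if $t_\pm(g)\ne1$. If $t_\pm(g)$ were $1$, the left side of (4.2) at $x=g$ would be $-\|g\|^p/r<0$. This proves (i) and (ii).

Finally, put $m=\int h\,d\nu$ and $m'=\int\varphi h\,d\nu$. The equation $A_+x+A_-x=0$ says that $h=m-(p-1)m'\varphi$. Integration against $\varphi$ gives $m'=0$. Thus $x=me$ and $A_+x=V+(m-1)f$, which proves (iii). $\square$

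For $p\ne2$ we use the following pattern. Given $\vartheta\in(0,1)$ and $\varepsilon,w>0$, define $\beta>0$ by $\vartheta\beta^{p-2}=1-\vartheta$. On four sets $P_1,\dots,P_4$, prescribe weights $\pi$ and values of $e$ and $f$ by
$$\pi=\Big(\frac\vartheta2,\frac\vartheta2,\frac{1-\vartheta}2,\frac{1-\vartheta}2\Big),\qquad e=\varepsilon(\beta,-\beta,1,-1),\qquad f=w(1,1,-1,-1).\tag{4.3}$$
On all four sets let $W=w$ and $K=\max\{1,\,w/(c_p\varepsilon\min\{1,\beta\})\}$. Then $|f|\le c_pK|e|$, and
$$j(e),\quad f\,j(e)\quad\text{and}\quad|e|^{p-2}f\quad\text{have }\pi\text{-average }0.\tag{4.4}$$
The function $V=W+f$ equals $2w$ on $P_1\cup P_2$ and vanishes elsewhere. So $V$ is much smaller than $W$ in norm when $\vartheta$ is small.

**Theorem 4.3.** *Let $1<p<\infty$ and let $\mu$ be $\sigma$-finite. The following are equivalent for $L_p(\mu)$.*

(a) *Some resolvent method converges strongly to a Kuhn–Tucker point for every consistent pair.*

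(b) *Some resolvent method finds Kuhn–Tucker points.*

(c) *$p=2$ or $\mu$ is purely atomic.*

(d) *$j_p$ is weakly sequentially continuous.*

*If these conditions fail, each method fails on some consistent affine pair.*

*Proof.* The implication (c)⇒(d) is classical, (d)⇒(a) is Theorem 3.2 with $C=E$ and $S=I$, and (a)⇒(b) is clear.

Suppose that (c) fails. Choose disjoint nonatomic sets $T_k$, $k\ge1$, of finite positive measure. Let $E_k=L_p(T_k)$, and let $E_0$ be the $L_p$ space of the complement of their union.

On $T_k$, choose the constant $W=w$ with $\|W\|=k$. Then choose $\vartheta$, and after it $\varepsilon$, so small that $\|V\|,\|e\|\le2^{-k}$ for every partition with $\mu(P_i)=\pi_i\mu(T_k)$. This fixes $K$ independently of the partition. Put
$$A_k^0x=Kx+W,\qquad B_k^0x=Kx-W.$$
The only Kuhn–Tucker point of this pair is $(0,W)$.

Given finitely many queries, apply Lemma 2.2 to the constant $1$ and to the answers $x_\pm^0=(d\mp rW)/(1+rK)$. Define $e,f$ on the resulting partition by (4.3). By (4.4), the hypotheses of Lemma 4.2 hold and $t_\pm$ vanish at all these answers. So $(A_+,A_-)$ gives the same answers and has the Kuhn–Tucker point $(e,V)$. This is (H), and Lemma 3.3 shows that (b) fails. $\square$

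### 4.2. Problems with a bounded multiplier

An explicit forward-backward method works in $L_p$ if a pointwise bound for one multiplier is known. It combines an exact penalty [23] with Bruck's iterative regularization [3].

**Theorem 4.4.** *Let $A,B$ be m-accretive in $E=L_p(\mu)$, $1<p<\infty$. Let $S:C\to E$ be nonexpansive, where $C\supset D(A)$ is closed and convex. Let $\psi\in E$, and suppose that some $(u,v)\in\mathcal K(A,B)$ satisfies $Su=u$ and $|v|<\psi$ almost everywhere. Put $q=\min\{p,2\}$, $r_n=n^{-1/2}$ and $\eta_n=n^{-\kappa}$, with $0<\kappa<(q-1)/2$. For $x_1\in C$ and $y_1\in E$, define*
$$\begin{cases}\sigma_n=\psi\operatorname{sgn}(x_n-y_n),\\ x_{n+1}=J^A_{r_n}\big(x_n-r_n(\sigma_n+x_n-Sx_n+\eta_nx_n)\big),\\ y_{n+1}=J^B_{r_n}\big(y_n-r_n(-\sigma_n+\eta_ny_n)\big).\end{cases}$$
*Then $x_n$ and $y_n$ converge strongly to the same point of $\Omega$.*

*Proof.*

**Step 1.** We define an m-accretive operator on the $L_p$ space $E\times E$.

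Let $\operatorname{Sgn}$ be the sign function with $\operatorname{Sgn}0=[-1,1]$, and put
$$\Sigma(x,y)=\{(\sigma,-\sigma):\sigma\in\psi\operatorname{Sgn}(x-y)\text{ a.e.}\}.$$
This operator is accretive, because $j(x-x')-j(y-y')$ has pointwise the sign of $(x-y)-(x'-y')$. Its resolvent equation with right side $(d_1,d_2)$ is solved by taking for $\sigma$ the truncation of $(d_1-d_2)/(2r)$ to $[-\psi,\psi]$. By Lemma 2.4, $T_0=(A\times B)+\Sigma$ is m-accretive.

Let $\tilde S(x,y)=(Sx,y)$ and $T=T_0+I-\tilde S$. Then $T$ is accretive. It is m-accretive because $z\mapsto J^{T_0}_{r/(1+r)}\big((d+r\tilde Sz)/(1+r)\big)$ is a contraction of $C\times E$.

**Step 2.** We identify the zeros of $T$.

The point $(u,u)$ is a zero, with $\sigma=-v$. Let $(x,y)$ be any zero, so that $a+\sigma+x-Sx=0$ and $b=\sigma$ for some $a\in Ax$, $b\in By$ and $\sigma\in\psi\operatorname{Sgn}(x-y)$. Then
$$0=\langle a-v,j(x-u)\rangle+\langle b+v,j(y-u)\rangle+\langle x-Sx,j(x-u)\rangle+\int(\sigma+v)\big(j(x-u)-j(y-u)\big)d\mu.$$
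All four terms are nonnegative, so all vanish. The last integrand is positive where $x\ne y$, hence $x=y$. The third term and strict convexity give $Sx=x$. Thus $a+b=0$ and $x\in\Omega$.

**Step 3.** We prove convergence.

By Lemma 2.5, $\zeta_n=J^T_{1/\eta_n}0$ converges to a zero of $T$. Put $\gamma_n=r_n\eta_n$. Since $-\eta_n\zeta_n\in T\zeta_n$, accretivity gives
$$\|\zeta_{n+1}-\zeta_n\|\le(1-\eta_{n+1}/\eta_n)\|\zeta_{n+1}\|=O(1/n)=o(\gamma_n).$$
Let $z_n=(x_n,y_n)$, $s_n=\|z_n-\zeta_n\|^q$ and $U=\Sigma+I-\tilde S$. For suitable $g_n\in Uz_n$ and $g_n'\in U\zeta_n$,
$$z_{n+1}=J_{r_n}^{A\times B}\big(z_n-r_n(g_n+\eta_nz_n)\big),\qquad\zeta_n=J_{r_n}^{A\times B}\big(\zeta_n-r_n(g_n'+\eta_n\zeta_n)\big).$$
The operator $U$ is accretive, and $\|g_n-g_n'\|\le2\|z_n-\zeta_n\|+4\|\psi\|$. By Lemma 2.6,
$$\|z_{n+1}-\zeta_n\|^q\le(1-q\gamma_n)s_n+O(r_n^q)(1+s_n).$$
Here $r_n^q=o(\gamma_n)$. Replacing $\zeta_n$ by $\zeta_{n+1}$ on the left adds at most $o(\gamma_n)(1+s_n)$. As $q>1$, we get $s_{n+1}\le(1-\gamma_n)s_n+o(\gamma_n)$ for large $n$. Lemma 2.7 gives $s_n\to0$. $\square$

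## 5. Example

The following example shows that the usual iterations can miss the zero itself in $L_p$.

**Example 5.1.** Let $1<p<\infty$, $p\ne2$, and $E=L_p([0,1]^2)$. Let $F\subset E$ be the closed subspace of functions of the first variable.

Partition $(0,1]$ into intervals $I_k$ of positive length, $k\ge1$. On $I_k\times[0,1]$ use the pattern (4.3) with $w_k=|I_k|^{-1/p}$ and $\vartheta_k=(2w_k)^{-k}$, taking for $P_i$ the product of $I_k$ with an interval of length $\pi_i$. The integral of $K|e|^p$ over this strip is $O(\varepsilon^{p-1})$ as $\varepsilon\to0$. Choose $\varepsilon_k$ so that it is at most $2^{-k}$.

Then $V\in L_s$ for every finite $s$, while $|f|=W\notin L_p$. By Lemma 4.2, $A=A_+$ and $B=A_-$ are affine m-accretive operators whose only Kuhn–Tucker point is $(e,V)$.

Both $K$ and $W$ depend only on the first variable. By Fubini's theorem, (4.4) and Lemma 4.2(ii),
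$$J_r^Ad=\frac{d-rW}{1+rK},\qquad J_r^Bd=\frac{d+rW}{1+rK},\qquad d\in F.\tag{5.1}$$
So all resolvents map $F$ into $F$. But $j(e)$ annihilates $F$, and hence $\operatorname{dist}(e,F)=\|e\|>0$.

Consider any scheme whose starting points and anchors lie in $F$ and which uses resolvents, linear combinations and pointwise operations. However its scalar parameters are chosen, it stays at distance at least $\|e\|$ from the only zero. This includes (1.1) with its relaxed, inertial and Halpern variants. It also includes the scheme of Theorem 4.4 with $S=I$ and constant $\psi$, so boundedness of the multiplier there cannot be weakened to membership in all $L_s$, $s<\infty$.

On a larger measure space, the example defeats every resolvent method.

**Corollary 5.2.** *Let $1<p<\infty$, $p\ne2$, and let $\Gamma$ be uncountable. No resolvent method finds zeros in $L_p([0,1]\times[0,1]^\Gamma)$ with the product measure.*

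*Proof.* Answer every query by the formulas (5.1). Each element of the space depends on countably many coordinates, so there is $\gamma\in\Gamma$ on which no query or output depends. Construct Example 5.1 with the coordinate $\gamma$ as the second variable. By the same use of Fubini's theorem, all answers are correct for this pair. The functional $j(e)$ annihilates all outputs, so the only zero $e$ is not a weak cluster point of them. $\square$

## 6. Conclusions and remarks

1. Theorem 3.2 solves the problem of [18, Theorem 3.2], in a larger class of spaces, for an arbitrary m-accretive $B$. It needs no condition on the sum or on the domains. Its nearest point problems are nonconvex, and we make no claim about its efficiency.
2. Theorem 3.4 shows that uniform convexity and 2-uniform smoothness alone do not allow such a theorem, whatever deterministic resolvent method is used.
3. Theorem 4.3 shows that approximation of Kuhn–Tucker points under consistency alone, as in [1, 7, 19], has an accretive counterpart in $\ell_p$ and none in $L_p[0,1]$ for $p\ne2$. For monotone operators from $E$ to $E^*$ there is no such obstruction [6].
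4. Our negative results concern deterministic methods. In the separable space $L_p[0,1]$, $p\ne2$, they exclude all resolvent methods for Kuhn–Tucker points, and the schemes of Example 5.1 for zeros. We have not determined whether an unrestricted method can find zeros there without finding multipliers.

## References

[1] A. Alotaibi, P. L. Combettes, N. Shahzad, *Best approximation from the Kuhn–Tucker set of composite monotone inclusions*, Numer. Funct. Anal. Optim., **36** (2015), 1513–1532.

[2] V. Barbu, *Nonlinear semigroups and differential equations in Banach spaces*, Noordhoff, Leiden, (1976).

[3] R. E. Bruck, *A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space*, J. Math. Anal. Appl., **48** (1974), 114–126.

[4] P. Cholamjiak, Y. Shehu, *Inertial forward-backward splitting method in Banach spaces with application to compressed sensing*, Appl. Math., **64** (2019), 409–435.

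[5] P. L. Combettes, *The geometry of monotone operator splitting methods*, Acta Numer., **33** (2024), 487–632.

[6] P. L. Combettes, Q. V. Nguyen, *Solving composite monotone inclusions in reflexive Banach spaces by constructing best Bregman approximations from their Kuhn–Tucker set*, J. Convex Anal., **23** (2016), 481–510.

[7] J. Eckstein, B. F. Svaiter, *A family of projective splitting methods for the sum of two maximal monotone operators*, Math. Program., **111** (2008), 173–199.

[8] T. Figiel, *On the moduli of convexity and smoothness*, Studia Math., **56** (1976), 121–155.

[9] T. Kato, *Accretive operators and nonlinear evolution equations in Banach spaces*, Proc. Sympos. Pure Math., **18**, Part 1 (1970), 138–161.

[10] T.-C. Lim, H.-K. Xu, *Fixed point theorems for asymptotically nonexpansive mappings*, Nonlinear Anal., **22** (1994), 1345–1355.

[11] P.-L. Lions, B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., **16** (1979), 964–979.

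[12] G. López, V. Martín-Márquez, F. Wang, H.-K. Xu, *Forward-backward splitting methods for accretive operators in Banach spaces*, Abstr. Appl. Anal., **2012** (2012), Article 109236.

[13] A. A. Lyapunov, *Sur les fonctions-vecteurs complètement additives*, Izv. Akad. Nauk SSSR Ser. Mat., **4** (1940), 465–478.

[14] A. S. Nemirovski, D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, New York, (1983).

[15] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., **73** (1967), 591–597.

[16] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl., **75** (1980), 287–292.

[17] E. K. Ryu, *Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting*, Math. Program., **182** (2020), 233–273.

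[18] K. Sitthithakerngkiet, K. Promluang, P. Thounthong, P. Kumam, *Proximal forward-backward splitting method for zeros of sum accretive operators for a fixed point set and inverse problems*, (2017).

[19] B. F. Svaiter, *On weak convergence of the Douglas–Rachford method*, SIAM J. Control Optim., **49** (2011), 280–287.

[20] W. Takahashi, Y. Takeuchi, R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., **341** (2008), 276–286.

[21] H.-K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal., **16** (1991), 1127–1138.

[22] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66** (2002), 240–256.

[23] W. I. Zangwill, *Non-linear programming via penalty functions*, Management Sci., **13** (1967), 344–358.
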